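# Deciding Positivity of the Sinkhorn Loss via the Softmin Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Genevay, Peyré and Cuturi defined the Sinkhorn loss by debiasing the transport cost of the entropic optimal plan. They left its positivity open and reported numerical evidence in its favor. Positivity was later proved for a different functional, which retains the entropy term. We settle the original question by treating the transport cost as a Softmin Energy, whose sensitivity to the individual costs changes sign. For the cost $\|x-y\|^p$ on $\mathbb R^d$, with any norm, any $p\ge1$ and any regularization $\varepsilon>0$, the loss is nonnegative if and only if $d=p=1$. For the squared Euclidean cost, no compactly supported density is even a local minimizer of its own loss, and minimum-loss estimation can be inconsistent in a well-specified model. For that cost the loss is bounded below by $-d\varepsilon$, and this bound is asymptotically sharp as $d\to\infty$.

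## 1 Introduction

Generative models are often trained by minimizing a discrepancy between the model and the data. The least one can ask of such a discrepancy is that no distribution should score better than the true one. Otherwise training may return the wrong answer even with unlimited data and exact optimization.

Entropic optimal transport [6] is a standard source of discrepancies. Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, let $c(x,y)=\|x-y\|^p$ with $p\ge1$, and let $\beta=1/\varepsilon>0$. Define

$$
F_\beta(\mu,\nu)=\min_{\pi}\Big\{\int c\,d\pi+\frac1\beta\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)\Big\},\qquad J_\beta(\mu,\nu)=\int c\,d\pi_\beta , \tag{1}
$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$, and $\pi_\beta$ is the minimizer. In general neither quantity vanishes at $\mu=\nu$, so one subtracts the self-costs:

$$
\begin{aligned}
L_\beta(\mu,\nu)&=2J_\beta(\mu,\nu)-J_\beta(\mu,\mu)-J_\beta(\nu,\nu),\\
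S_\beta(\mu,\nu)&=2F_\beta(\mu,\nu)-F_\beta(\mu,\mu)-F_\beta(\nu,\nu).
\end{aligned} \tag{2}
$$

The functional $L_\beta$ is the *Sinkhorn loss* that Genevay, Peyré and Cuturi defined and used for training [10, Theorem 1]. They observed that its positivity was unproved, and that their experiments strongly suggested it [10, Section 2]. Feydy et al. [9] then proved positivity of $S_\beta$, which is twice what is now called the *Sinkhorn divergence*. Their argument uses the dual formula for the minimum in (1), and it does not apply to $J_\beta$. We know of no earlier proof or counterexample for $L_\beta$.

Our approach comes from the work of Saviozzi, Agazzi, Carlei and Romito [14] on particle methods for global optimization. For energies $e_1,\dots,e_n$ with Gibbs weights $w_k\propto e^{-\beta e_k}$, they compare the free energy $F=-\beta^{-1}\log\sum_k e^{-\beta e_k}$ with the *Softmin Energy* $J=\sum_k w_ke_k$:

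$$
\frac{\partial F}{\partial e_k}=w_k,\qquad \frac{\partial J}{\partial e_k}=w_k\big[1-\beta(e_k-J)\big]. \tag{3}
$$

The bracket changes sign. In their setting, this destabilizes configurations and limits the cost of ejecting a particle to order $1/\beta$. The two quantities in (1) form the same pair, with marginal constraints added. We show that the sign change now destabilizes the true distribution, and that an analogous cap determines how negative the loss can be.

### 1.1 Contribution

We determine when $L_\beta$ is positive. For the quadratic cost we also determine how widespread and how large the failure is.

**Classification of the Costs.** For every norm, every $p\ge1$ and every $\beta>0$, the loss is nonnegative exactly when $d=p=1$. In that case it is positive definite. In every other case it is negative on a pair of measures with at most five atoms (Theorem 3.1).

**Instability of Every Compactly Supported Density.** For the squared Euclidean cost and every $\beta$, each compactly supported density has arbitrarily small perturbations with negative loss. The same holds if the entropy term is restored with any weight other than the one in $S_\beta$ (Theorem 2.4).

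**Sharp Depth.** For the squared Euclidean cost, $\inf L_\beta=-(1-o(1))\,d/\beta$ as $d\to\infty$. In the extremal examples, the cross cost is a vanishing fraction of both self-costs (Theorem 3.3).

### 1.2 Related work

**Sinkhorn losses and divergences.** Debiasing by self-costs appears in [13, 10]. Feydy et al. [9] show that $S_\beta$ is positive definite on compact spaces when $c$ is Lipschitz and $e^{-\beta c}$ is a positive universal kernel. This includes the Euclidean costs with $p=1,2$. Luise et al. [12] call $J_\beta$ the sharp Sinkhorn approximation, and study its accuracy and smoothness. Lavenant et al. [11] compute the Hessian of $S_\beta$ on the diagonal. The first formula of Lemma 2.1 is theirs, and the second comes from differentiating it in $\beta$. The use of the implicit function theorem for smoothness follows [12, 5].

**Other debiased losses.** Fatras et al. [8] show that debiased minibatch transport losses can be negative. Blondel, Mensch and Vert [3] conjectured nonnegativity of the ordinary and sharp soft-DTW divergences with squared cost, and both conjectures were recently disproved [4]. Those results concern averages over minibatches or over monotone alignments. They do not determine the sign of the population loss (2).

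**Softmin Energy.** In reinforcement learning, the Gibbs average is known not to be a non-expansion [1]. From [14] we take the sign-changing prefactor as a source of negative curvature, the test of one particle against a frozen background, and the idea of a cap of order $1/\beta$. No theorem of [14] is needed. The positive case uses a convexity property of squared functions familiar from [2]. The high-dimensional construction is inspired by the random energy model [7].

### 1.3 Structure of the paper

Section 2 computes the second variation of the loss and establishes instability of the target. Section 3 classifies the costs and finds the depth of the loss. Section 4 evaluates a counterexample in closed form. Complete proofs are in Appendix A.

## 2 Softmin structure of the Sinkhorn loss

All measures are compactly supported. We use two standard facts, valid for a symmetric Lipschitz cost on a compact set (see [9, Sections 2.1 and 3.1]).

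- **(F1)** The minimizer in (1) is unique and has the form $e^{f(x)+g(y)-\beta c(x,y)}\mu\otimes\nu$ with $f,g$ continuous. Every coupling of this form is the minimizer, and $\beta F_\beta=\int f\,d\mu+\int g\,d\nu$. When $\mu=\nu$, one can take $f=g$.
- **(F2)** $F_\beta$ is jointly weakly continuous in $(\mu,\nu)$.

The function $\beta\mapsto\beta F_\beta$ is a minimum of affine functions, and $J_\beta$ is a supergradient of it. By compactness and uniqueness, the minimizer is weakly continuous in $\beta$. Hence

$$
J_\beta=\partial_\beta(\beta F_\beta). \tag{4}
$$

If differentiable concave functions converge pointwise to a differentiable limit, their derivatives converge too. So (F2) also holds for $J_\beta$.

Dilating space by $\beta^{1/p}$ reduces every statement to $\beta=1$. We use this normalization in the proofs, and whenever the subscript is omitted.

Fix $\mu$ with support $X$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. By (F1), the self-transport plan is $\pi=e^{-c}\,m\otimes m$ for a positive measure $m$ with support $X$. Put

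$$
Z(x)=\int e^{-c(x,y)}dm(y),\qquad K(x,dy)=\frac{e^{-c(x,y)}\,m(dy)}{Z(x)},\qquad \bar c(x)=\int c(x,y)K(x,dy).
$$

Then $\mu=Zm$, and $K$ is a self-adjoint Markov operator on $L^2(\mu)$. Its density with respect to $\mu$ is continuous and positive, so $K$ strictly contracts oscillations on $C(X)$. Therefore $I+K$ is invertible on $C(X)$, and $I-K$ is invertible on the mean-zero functions. Define

$$
u=(I+K)^{-1}\bar c,\qquad \mathcal E(\varphi)=\iint\big[u(x)+u(y)-c(x,y)\big]\varphi(x)\varphi(y)\,d\pi . \tag{5}
$$

**Lemma 2.1.** *Let $\varphi\in C(X)$, $h=(I-K^2)\varphi$ and $\mu_t=(1+th)\mu$. As $t\to0$,*

$$
\begin{aligned}
S(\mu_t,\mu)&=t^2\,\langle\varphi,(K-K^3)\varphi\rangle+o(t^2),\\
L(\mu_t,\mu)&=t^2\,\big[\mathcal E(\varphi)+\mathcal E(K\varphi)\big]+o(t^2).
\end{aligned}
$$

*Proof.* See Appendix A.1. ∎

**Remark 2.2 (The Softmin prefactor).** The first variation of $F$ with respect to the cost is $\pi$. By (4), that of $J$ is $\partial_\beta(\beta\pi_\beta)$, which at $\beta=1$ equals

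$$
\big[1-\big(c(x,y)-u(x)-u(y)\big)\big]\,\pi .
$$

This is (3), with the threshold $J$ replaced by $u(x)+u(y)$. The kernel of $\mathcal E$ is exactly the signed term that separates the two derivatives in (3).

### 2.1 Stability of the target

For $\theta\in\mathbb R$, let $L^\theta_\beta=(1-\theta)L_\beta+\theta S_\beta$. This is the debiased version of $\int c\,d\pi_\beta+\theta\beta^{-1}\mathrm{KL}(\pi_\beta\,|\,\mu\otimes\nu)$. The Sinkhorn loss is the case $\theta=0$.

**Definition 2.3 (Uniqueness Set).** A set $X\subset\mathbb R^d$ is a *uniqueness set* if the only entire function on $\mathbb C^d$ that vanishes on $X$ is zero.

Every set of positive Lebesgue measure qualifies, so the support of every density does. Every infinite compact subset of the line also qualifies.

**Theorem 2.4.** *Let $c(x,y)=\|x-y\|_2^2$, $\beta>0$ and $\theta\ne1$. Suppose that the support $X$ of $\mu$ is a compact uniqueness set. There are a nonzero $h\in C(X)$ with $\int h\,d\mu=0$ and a constant $\kappa>0$ such that $\mu_t=(1+th)\mu$ has the following properties.*

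- *As $t\to0$, $L^\theta_\beta(\mu_t,\mu)=-\kappa t^2+o(t^2)$.*
- *Fix $0<t_0<1/\|h\|_\infty$. Let $\hat\mu_n$ be the empirical measure of $n$ independent samples from $\mu$, and let $\hat t_n$ minimize $L^\theta_\beta(\mu_t,\hat\mu_n)$ over $|t|\le t_0$. Then $\liminf_n|\hat t_n|>0$ almost surely.*

*Proof.* Appendix A.1 gives the full argument. The threshold $u$ extends meromorphically to $\mathbb C^d$. Stability would bound its real part on one side, which excludes poles and makes $u$ quadratic along a coordinate axis. Its asymptotics at the two ends of that axis would then force $X$ into a hyperplane. ∎

**Remark 2.5 (Rigidity of the entropy weight).** By [9], the target is the unique global minimizer when $\theta=1$. Theorem 2.4 shows that an arbitrarily small change in $\theta$ destroys even local minimality, at every compactly supported density.

## 3 Sign and depth of the loss

### 3.1 Costs for which the loss is positive

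The analytic argument above is specific to the quadratic cost. The next theorem covers all norms and exponents $p\ge1$.

**Theorem 3.1.** *Let $c(x,y)=\|x-y\|^p$ for a norm on $\mathbb R^d$ and $p\ge1$, and let $\beta>0$.*

- *If $d=p=1$, then $L_\beta(\mu,\nu)\ge0$, with equality only when $\mu=\nu$.*
- *If $p>1$, then $L_\beta(\mu,\nu)<0$ for some $\mu,\nu$ supported on the same three points.*
- *If $p=1$ and $d\ge2$, then $L_\beta(\mu,\nu)<0$ for some $\mu,\nu$ supported on the same five points.*

*Proof.* The details are in Appendix A.2. The two directions use different mechanisms.

- **Positivity.** On the line, $1+J(\mu,\nu)=\int s^2$, where $s$ solves a nonlinear second-order equation. A comparison principle shows that $s^2$ dominates, pointwise, the average of its two self-transport counterparts.
- **Negativity.** We place a heavy anchor far from a few light atoms, and a still lighter probe beyond them. The threshold $u$ is then very negative at the probe, and Lemma 2.1 gives a direction of negative curvature. ∎

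**Remark 3.2 (Failure of separation).** In the negative cases, the loss also vanishes on some pair of distinct measures. Take $L_\beta(\mu,\nu)<0$ and a point $w$ far outside the support of $\mu$, so that $L_\beta(\mu,\delta_w)>0$. By continuity, the loss vanishes at some strict mixture of $\nu$ and $\delta_w$. Taking the absolute value or the positive part therefore does not give a divergence.

### 3.2 Depth of the loss

The negative terms in (2) are self-costs. These obey a cap that does not depend on the diameter of the support. Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 3.3.** *Let $c(x,y)=\|x-y\|_2^2$ on $\mathbb R^d$. For all $\mu,\nu$,*

$$
J_\beta(\mu,\mu)\le\frac d{2\beta},\qquad L_\beta(\mu,\nu)\ge 2W_2^2(\mu,\nu)-\frac d\beta .
$$

*There are uniform measures $\mu_d,\nu_d$ on finite subsets of $\mathbb R^d$ such that, as $d\to\infty$, both self-costs equal $(1-o(1))\,d/(2\beta)$, while*

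$$
J_\beta(\mu_d,\nu_d)=O\Big(\frac{\sqrt d\,\log d}{\beta}\Big).
$$

*Consequently,*

$$
\lim_{d\to\infty}\ \frac\beta d\ \inf_{\mu,\nu}L_\beta(\mu,\nu)=-1 .
$$

*Proof.* See Appendix A.2. The cap is a short Fourier computation. For sharpness we use two labelled copies of one random point cloud. Each atom has one cheap partner and exponentially many expensive ones. The labels are chosen so that the expensive partners dominate both self-transport plans, while the cheap partner dominates the cross plan. ∎

**Remark 3.4 (A remaining guarantee).** Any $\nu$ that scores at least as well as the target satisfies $W_2^2(\mu,\nu)\le d/(2\beta)$. In a well-specified model, the population bias therefore vanishes as $d\varepsilon\to0$.

## 4 Numerical Illustration

The Softmin Energy appears explicitly when the measures are two regular simplices. Take the squared Euclidean cost and $\beta=1$. Let $\mu$ and $\nu$ be uniform on the standard basis of $\mathbb R^n$, scaled by $s/\sqrt2$ and $t/\sqrt2$ respectively.

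The cost matrix equals $(s-t)^2/2$ on the diagonal and is larger by $st$ elsewhere. The normalized Gibbs matrix already has uniform marginals, so it is optimal by (F1). Thus

$$
J(\mu,\nu)=\frac{(s-t)^2}2+j(st),\qquad j(r)=\frac{(n-1)\,r\,e^{-r}}{1+(n-1)e^{-r}},
$$

and

$$
L(\mu,\nu)=(s-t)^2+2j(st)-j(s^2)-j(t^2).
$$

Here $j(r)$ is the Softmin Energy of $(0,r,\dots,r)$, one of the profiles analyzed in [14]. By (3), it increases until $r=j(r)+1$ and then decreases. We place $s^2$ just past the peak and $st$ near the bottom of the descent. The table gives rounded values of the closed forms.

| $n-1$ | $s^2$ | $t^2$ | $J(\mu,\mu)$ | $J(\nu,\nu)$ | $J(\mu,\nu)$ | $L(\mu,\nu)$ |
|---|---|---|---|---|---|---|
| $10^3$ | 6 | 13.5 | 4.275 | 0.018 | 1.739 | −0.82 |
| $10^6$ | 12 | 27 | 10.320 | 0.000 | 1.770 | −6.78 |

In both rows the target $\mu$ has uniform weights, and its dilation by $3/2$ scores better than $\mu$ itself.

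## 5 Conclusion

Among the costs $\|x-y\|^p$ with $p\ge1$, the original Sinkhorn loss is a divergence only for the distance on the line. For the quadratic cost, it fails at every compactly supported density, and its worst value is asymptotically $-d\varepsilon$. The entropy term in the theorem of [9] is therefore necessary, with exactly the weight used there.

### 5.1 Limitations and Future Works

The classification does not cover $0<p<1$. Theorem 2.4 gives no lower bound on $\kappa$, which may be very small. It also leaves out unbounded targets and targets supported on proper analytic subsets. The examples of Theorem 3.1 have very unequal weights, and those of Theorem 3.3 have at least exponentially many atoms in $d$. All results concern the exact entropic plan. They do not measure the bias of minibatch training with finitely many Sinkhorn iterations.

## References

[1] K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. *ICML*, 2017.

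[2] R. Benguria, H. Brezis and E. H. Lieb. The Thomas–Fermi–von Weizsäcker theory of atoms and molecules. *Comm. Math. Phys.* 79, 1981.

[3] M. Blondel, A. Mensch and J.-P. Vert. Differentiable divergences between time series. *AISTATS*, 2021.

[4] *Better than a perfect match? When soft-DTW divergences reward distortion.* arXiv:2612.28056, 2026.

[5] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.* 52, 2020.

[6] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[7] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

[8] K. Fatras, Y. Zine, S. Majewski, R. Flamary, R. Gribonval and N. Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.

[9] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019. arXiv:1810.08278.

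[10] A. Genevay, G. Peyré and M. Cuturi. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018. arXiv:1706.00292.

[11] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. *Ann. Inst. H. Poincaré C* 43:1079–1144, 2026.

[12] G. Luise, A. Rudi, M. Pontil and C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. *NeurIPS*, 2018.

[13] A. Ramdas, N. García Trillos and M. Cuturi. On Wasserstein two-sample testing and related families of nonparametric tests. *Entropy* 19, 2017.

[14] S. Saviozzi, A. Agazzi, V. Carlei and M. Romito. Global optimization via softmin energy minimization. arXiv:2509.17815, 2025.

## A Technical Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Since $K$ preserves $\mu$, the function $h$ has mean zero. So $\mu_t$ is a probability measure for small $t$.

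*Smoothness.* The potentials for the pair $(\mu_s,\mu_t)$ solve

$$
f(x)+\log\int e^{g(y)-\beta c(x,y)}d\mu_t(y)=0,\qquad g(y)+\log\int e^{f(x)-\beta c(x,y)}d\mu_s(x)=0. \tag{6}
$$

First read (6) in $(C(X)/\mathbb R)^2$, with the oscillation norm. The left sides are smooth in $(f,g,s,t,\beta)$. At the solution for $(s,t,\beta)=(0,0,1)$, their derivative in $(f,g)$ is $\left(\begin{smallmatrix}I&K\\K&I\end{smallmatrix}\right)$. This is invertible, because $K$ is a strict contraction on $C(X)/\mathbb R$. The implicit function theorem gives a smooth local solution modulo constants.

Choose mean-zero representatives. Then add a constant to $f$ so that $e^{f(x)+g(y)-\beta c}\mu_s\otimes\mu_t$ has mass one. Its marginals are proportional to $\mu_s$ and $\mu_t$, hence equal to them. Thus (6) holds exactly, and by (F1) the function

$$
\Phi(s,t,\beta):=\beta F_\beta(\mu_s,\mu_t)=\int f\,d\mu_s+\int g\,d\mu_t
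$$

is smooth.

*The mixed derivative.* Differentiating the unit-mass condition in $s$ gives $\int\partial_sf\,d\mu_s+\int\partial_sg\,d\mu_t=0$. Hence $\partial_s\Phi=\int fh\,d\mu$.

Let $K_\beta$ be the self-transport operator of $\mu$ at parameter $\beta$. Differentiating (6) in $t$ at $s=t=0$ gives

$$
\partial_tf+K_\beta\partial_tg+K_\beta h=0,\qquad \partial_tg+K_\beta\partial_tf=0 .
$$

So $(I-K_\beta^2)\partial_tf=-K_\beta h$. With inverses taken on mean-zero functions,

$$
-\partial_s\partial_t\Phi(0,0,\beta)=H(\beta):=\langle h,K_\beta(I-K_\beta^2)^{-1}h\rangle .
$$

Every smooth symmetric function $G$ satisfies

$$
2G(t,0)-G(t,t)-G(0,0)=-t^2\,\partial_s\partial_tG(0,0)+o(t^2).
$$

Apply this to $\Phi$ and to $\partial_\beta\Phi$. By (4), the coefficients of $t^2$ in $S$ and $L$ are $H(1)$ and $H'(1)$. The first equals $\langle\varphi,(K-K^3)\varphi\rangle$.

*The derivative in $\beta$.* The density of $K_\beta$ with respect to $\mu$ is $e^{f_\beta(x)+f_\beta(y)-\beta c(x,y)}$, where $f_\beta$ is the symmetric potential. Let a dot denote $\partial_\beta$ at $\beta=1$. The identity $\dot K1=0$ reads $(I+K)\dot f=\bar c$. Thus $\dot f=u$, and $\langle\psi,\dot K\psi\rangle=\mathcal E(\psi)$ for all $\psi$. In particular $\mathcal E$ is unchanged by adding constants, so we may assume that $\varphi$ has mean zero.

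Now use

$$
2K_\beta(I-K_\beta^2)^{-1}=(I-K_\beta)^{-1}-(I+K_\beta)^{-1},\qquad (I\mp K)^{-1}h=(I\pm K)\varphi .
$$

Differentiating the two inverses gives

$$
H'(1)=\tfrac12\mathcal E(\varphi+K\varphi)+\tfrac12\mathcal E(\varphi-K\varphi)=\mathcal E(\varphi)+\mathcal E(K\varphi).\qquad∎
$$

**Proof of Theorem 2.4.** Suppose that the first assertion fails. By Lemma 2.1, every $\varphi\in C(X)$ satisfies

$$
(1-\theta)\big[\mathcal E(\varphi)+\mathcal E(K\varphi)\big]+\theta\langle\varphi,(K-K^3)\varphi\rangle\ge0 . \tag{7}
$$

*Step 1: a positive kernel on $X$.* The Gaussian kernel is positive semidefinite, so $0\preceq K\preceq I$ on $L^2(\mu)$. Let $C_0$ be the maximum of $|u(x)+u(y)-c(x,y)|$ on $X^2$. Then

$$
|\mathcal E(K\varphi)|\le C_0\|K\varphi\|_{L^2(\mu)}^2\le C_0\langle\varphi,K\varphi\rangle,\qquad 0\le\langle\varphi,(K-K^3)\varphi\rangle\le\langle\varphi,K\varphi\rangle .
$$

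Let $\chi=\operatorname{sign}(1-\theta)$. By (7), there is a finite $C$ such that $\chi\,\mathcal E(\varphi)+C\langle\varphi,K\varphi\rangle\ge0$ for all $\varphi$.

Since $m$ has support $X$, every finite signed combination of point masses in $X$ is a weak limit of measures $\varphi m$ of bounded total variation. Hence the continuous kernel

$$
T(x,y)=\Big[C+\chi\big(u(x)+u(y)-c(x,y)\big)\Big]e^{-c(x,y)}
$$

is positive semidefinite on $X$.

*Step 2: extension to complex arguments.* For $z,w\in\mathbb C^d$, set $c(z,w)=\sum_j(z_j-w_j)^2$. Define the entire functions

$$
Z(z)=\int e^{-c(z,y)}dm(y),\qquad V(z)=\int\big(c(z,y)-u(y)\big)e^{-c(z,y)}dm(y).
$$

By (5), $u=V/Z$ on $X$. We use this formula to extend $u$ to the set where $Z\ne0$. Then $\widetilde T(z,w)=Z(z)Z(w)T(z,w)$ extends to an entire function, and it is positive semidefinite on $X$. The definitions give $|\widetilde T(z,w)|\le C'e^{4|z|^2+4|w|^2}$.

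Let $\mathcal F$ be the Fock space of entire functions that are square integrable against $e^{-9|z|^2}$. Write $k_z$ for its reproducing kernels. The kernel $\widetilde T(z,\bar w)$ is holomorphic in $z$, antiholomorphic in $w$, and square integrable for the product weight. It therefore defines a Hilbert–Schmidt operator $\mathsf T$ on $\mathcal F$ with

$$
\langle\mathsf Tk_w,k_z\rangle_{\mathcal F}=\widetilde T(z,\bar w).
$$

By Step 1, $\mathsf T$ is nonnegative on the span of $\{k_x:x\in X\}$. This span is dense, because a function orthogonal to it vanishes on the uniqueness set $X$. So $\mathsf T\succeq0$, and $\widetilde T(z,\bar z)\ge0$ for every $z$.

The functions $Z$ and $V$ commute with conjugation, and $c(z,\bar z)=-4|\operatorname{Im}z|^2$. We conclude that

$$
-\chi\operatorname{Re}u(z)\le \frac C2+2|z|^2\qquad\text{whenever }Z(z)\ne0 . \tag{8}
$$

*Step 3: the contradiction.* Let $U(\zeta)=u(\zeta,0,\dots,0)$. This function is meromorphic on $\mathbb C$, since $Z>0$ at real points. Near a pole, its real part would be unbounded in both directions. So (8) shows that $U$ extends to an entire function. The Borel–Carathéodory inequality and Cauchy's estimates then show that $U$ is a polynomial of degree at most two.

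For real $\zeta$, let $\mathbb E_\zeta$ be expectation under the probability measure proportional to $e^{2\zeta y_1-|y|^2}m(dy)$. Compactness of $X$ gives

$$
U(\zeta)=\zeta^2-2\zeta\,\mathbb E_\zeta[y_1]+O(1).
$$

Hence $(\zeta^2-U(\zeta))/(2\zeta)$ tends to $\max_Xy_1$ as $\zeta\to+\infty$, and to $\min_Xy_1$ as $\zeta\to-\infty$. A rational function cannot have different finite limits at $\pm\infty$. So $y_1$ is constant on $X$, which is impossible for a uniqueness set. This proves the first assertion. The resulting $h$ is nonzero because $\kappa>0$.

*Step 4: estimation.* Almost surely $\hat\mu_n\to\mu$ weakly. By joint continuity and compactness, $L^\theta(\mu_t,\hat\mu_n)\to L^\theta(\mu_t,\mu)$ uniformly in $|t|\le t_0$. Every limit point of $\hat t_n$ therefore minimizes the population loss. That minimum is negative, while the loss at $t=0$ is zero. So $0$ is not a limit point. ∎

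### A.2 Proofs of Section 3

**Proof of Theorem 3.1, positive case.** After rescaling, $c(x,y)=|x-y|$ and $\beta=1$. The function $G(x)=e^{-|x|}$ satisfies

$$
G''=G-2\delta_0,\qquad (G*G)(x)=(1+|x|)\,G(x).
$$

By (F1), the optimal plan is $G(x-y)\,\alpha(dx)\gamma(dy)$ for finite positive measures $\alpha,\gamma$ with compact support. Let $A=G*\alpha$, $B=G*\gamma$ and $s=\sqrt{AB}$. The marginal constraints read $\mu=B\alpha$ and $\nu=A\gamma$. By Fubini's theorem,

$$
\int_{\mathbb R}s^2\,dx=\iint(G*G)(x-y)\,\alpha(dx)\gamma(dy)=1+J(\mu,\nu). \tag{9}
$$

The functions $A$ and $B$ are positive and Lipschitz, they vanish at infinity, and their derivatives have locally bounded variation. The chain and product rules below therefore hold as identities of measures. With $a=A'/A$ and $b=B'/B$,

$$
(\log A)''=1-\frac{2\mu}{s^2}-a^2,\qquad(\log B)''=1-\frac{2\nu}{s^2}-b^2 .
$$

Since $s''/s=(\log s)''+((\log s)')^2$, it follows that

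$$
s''=s-\frac{\mu+\nu}s-\frac{(a-b)^2}4\,s . \tag{10}
$$

Let $s_1$ and $s_2$ be the corresponding functions for $(\mu,\mu)$ and $(\nu,\nu)$. For these pairs $a=b$, so

$$
s_1s_1''=s_1^2-2\mu,\qquad s_2s_2''=s_2^2-2\nu .
$$

Put $\bar s=\sqrt{(s_1^2+s_2^2)/2}$. Differentiating $\bar s^2$ twice gives

$$
\bar s\,\bar s''+(\bar s')^2=\tfrac12\sum_{i=1}^2\big(s_is_i''+(s_i')^2\big).
$$

By Cauchy–Schwarz, $(\bar s')^2\le\frac12\sum_i(s_i')^2$. Hence $\bar s''\ge\bar s-(\mu+\nu)/\bar s$. Subtracting (10) yields

$$
(\bar s-s)''\ \ge\ (\bar s-s)+\Big(\frac1s-\frac1{\bar s}\Big)(\mu+\nu)+\frac{(a-b)^2}4\,s . \tag{11}
$$

Suppose the open set $\{\bar s>s\}$ is nonempty. On any of its components, (11) shows that $\bar s-s$ is convex. This function also tends to zero at both ends of the component, whether they are finite or infinite. It is therefore nonpositive there, a contradiction.

So $s\ge\bar s$ everywhere, and (9) gives

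$$
L(\mu,\nu)=2\int_{\mathbb R}(s^2-\bar s^2)\,dx\ge0 .
$$

If equality holds, then $s=\bar s$, and (11) forces $a=b$ almost everywhere. Thus $A=\lambda B$ for a constant $\lambda>0$. Applying $1-\partial_x^2$ gives $\alpha=\lambda\gamma$. Therefore $\mu=B\alpha=A\gamma=\nu$. ∎

**Proof of Theorem 3.1, negative cases.**

*Step 1: the points.* Let $e$ be a unit vector, and let $\ell$ be a parameter that will tend to infinity. The probe is $x=0$ and the anchor is $z=37\ell e$. Put $r=\ell^p$ and $R=(36\ell)^p$. We add intermediate points $y_1,\dots,y_N$ as follows.

- If $p>1$, take $N=1$ and $y_1=\ell e$.
- If $p=1$ and $d\ge2$, take $N=3$. Choose $e$ to be a point where the norm is differentiable, and choose $v\ne0$ in the kernel of the derivative there. For each fixed $t$, we have $\|\ell e+tv\|-\ell\to0$. Set $y_i=\ell e+iT_\ell v$, where $T_\ell\le\ell$ tends to infinity slowly enough that the first two relations below hold.

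In both cases all pairwise costs are $O(R)$, and

$$
c(x,y_i)=r+o(1),\qquad c(y_i,z)=R+o(1),\qquad c(y_i,y_j)\to\infty\quad(i\ne j).
$$

Write $c(x,z)=R+r+\Delta$. Then $\Delta\to\infty$ if $p>1$, and $\Delta=0$ if $p=1$.

*Step 2: the weights.* For $\eta>0$, set

$$
m_z=1,\qquad m_{y_i}=2e^{-R},\qquad m_x=\eta .
$$

Normalize $e^{-c}m\otimes m$ to have mass one, and let $\mu$ be its marginal. By (F1), this measure is the self-transport plan of $\mu$. The normalization leaves $K$ and $u$ unchanged and multiplies $\mathcal E$ by a positive constant, so we ignore it.

Take $\varphi=\mathbf 1_{\{x\}}/\eta$, and put $b_w=m_we^{-c(w,x)}/Z(w)$. Then

$$
\mathcal E(\varphi)+\mathcal E(K\varphi)=2u(x)+\sum_{w,w'}\big[u(w)+u(w')-c(w,w')\big]e^{-c(w,w')}b_wb_{w'} . \tag{12}
$$

We show that for large $\ell$, at $\eta=0$, the matrix $I+K$ is invertible and the right side of (12) is negative. By continuity, (12) is then negative for small $\eta>0$, and Lemma 2.1 completes the proof.

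*Step 3: the limit.* Set $\eta=0$ and let $\ell\to\infty$. We have

$$
Z(z)\to1,\qquad Z(y_i)=e^{-R}(3+o(1)),\qquad Z(x)=e^{-R-r}\big(e^{-\Delta}+2N+o(1)\big).
$$

Let $\omega=0$ if $p>1$, and $\omega=1/7$ if $p=1$. Then

$$
K(z,z)\to1,\quad K(y_i,z)\to\tfrac13,\quad K(y_i,y_i)\to\tfrac23,\quad K(x,z)\to\omega,\quad K(x,y_i)\to\tfrac{1-\omega}N ,
$$

and all other entries tend to zero. The limit of $I+K$ is triangular with positive diagonal, so it is invertible.

The vector $\bar c/R$ tends to $0$ at $z$, to $1/3$ at each $y_i$, and to $36^{-p}+\omega$ at $x$. Solving $(I+K)u=\bar c$ gives

$$
\frac{u(z)}R\to0,\qquad\frac{u(y_i)}R\to\frac15,\qquad\frac{u(x)}R\to36^{-p}+\omega-\frac{1-\omega}5\le\frac1{36}-\frac1{35}<0 .
$$

Finally, $b_x=0$. For $w\neq x$, we have $b_w\le e^{-c(w,x)}\le e^{-r+o(1)}$, because $Z(w)\ge m_w$. The sum in (12) is therefore $O(Re^{-2r})=o(R)$, and (12) is negative for large $\ell$. ∎

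**Proof of Theorem 3.3.** Take $\beta=1$, and write $|\cdot|$ for the Euclidean norm.

*Step 1: the cap.* Let $\xi\sim N(0,2I_d)$, so that $e^{-|x|^2}=\mathbb E\,e^{i\xi\cdot x}$. Applying the Laplacian in $x$ gives

$$
|x|^2e^{-|x|^2}=\mathbb E\Big[\Big(\frac d2-\frac{|\xi|^2}4\Big)e^{i\xi\cdot x}\Big].
$$

The self-transport plan $e^{-c}m\otimes m$ has mass one, so the Fourier transform of $m$ satisfies $\mathbb E|\hat m(\xi)|^2=1$. Hence

$$
J(\mu,\mu)=\mathbb E\Big[\Big(\frac d2-\frac{|\xi|^2}4\Big)|\hat m(\xi)|^2\Big]\le\frac d2 .
$$

Together with $J(\mu,\nu)\ge W_2^2(\mu,\nu)$, this proves the lower bound on $L$.

*Step 2: the construction.* For large $d$, let $k=\lceil\sqrt d\,\rceil$ and $n=d-2k$. Let $\mathbb S\subset\mathbb R^n$ be the sphere of radius $\sqrt{n\log n}$. For $Y$ uniform on $\mathbb S$, the number $q=\mathbb E\,e^{-|y-Y|^2}$ does not depend on $y\in\mathbb S$. Put $N=1+\lceil3^k/q\rceil$. Since $e^{-4n\log n}\le q\le1$,

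$$
3^k\le(N-1)q\le2\cdot3^k,\qquad \log N=O(d\log d).
$$

For $i\le N$, draw $Y_i\in\mathbb S$ and $\sigma_i,\tau_i\in\{\pm\frac12\}^k$, all uniformly and independently. Let $\mu$ be uniform on the points $(Y_i,\sigma_i,2\tau_i)$. Let $\nu$ be uniform on the points $(Y_i,2\sigma_i,\tau_i)$.

Write $D_{ij}=|Y_i-Y_j|^2$. Let $H_{ij}$ be the Hamming distance between $\sigma_i$ and $\sigma_j$, and $H'_{ij}$ that between $\tau_i$ and $\tau_j$. The three cost matrices are

$$
\begin{aligned}
c^{\mu\mu}_{ij}&=D_{ij}+H_{ij}+4H'_{ij},\\
c^{\nu\nu}_{ij}&=D_{ij}+4H_{ij}+H'_{ij},\\
c^{\mu\nu}_{ij}&=\tfrac k2+D_{ij}+2H_{ij}+2H'_{ij}.
\end{aligned}
$$

Define

$$
a=\tfrac14(1+e^{-1})(1+e^{-4}),\qquad b=\tfrac14(1+e^{-2})^2 .
$$

Then $3a>1.04$ and $3b<0.97$. Put $\Lambda=(N-1)qa^k$, so that $\Lambda\ge1.04^k$.

*Step 3: three estimates.* Fix $\delta\in(0,1)$. With probability tending to one, the $Y_i$ are distinct and the following hold.

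1. For both self-cost matrices and every $i$, the sum $\sum_{j\ne i}e^{-c_{ij}}$ lies in $[(1-1/d)\Lambda,\,(1+1/d)\Lambda]$.
2. $\frac1N\sum_{i\ne j}e^{-D_{ij}}\,\mathbf 1\{D_{ij}<(1-\delta)n/2\}\le1$.
3. $\frac1N\sum_{i\ne j}e^{-c^{\mu\nu}_{ij}}\le e^{-k/2}(3b)^{k/2}$.

For the first, condition on point $i$. The sum has independent terms in $[0,1]$ and mean $\Lambda$. Chernoff's inequality and a union bound give failure probability at most $4Ne^{-\Lambda/(3d^2)}$, which tends to zero.

For the third, the expectation is at most $2e^{-k/2}(3b)^k$, and Markov's inequality applies.

For the second, the density of $D_{12}$ on $[0,4n\log n]$ is proportional to

$$
t^{(n-3)/2}\Big(1-\frac t{4n\log n}\Big)^{(n-3)/2}.
$$

The last factor is at most one everywhere, and at least $e^{-o(n)}$ on $[0,n]$. Let $\Gamma$ be a Gamma variable of shape $(n-1)/2$ and scale one. Then

$$
\frac{\mathbb E\big[e^{-D_{12}}\mathbf 1\{D_{12}<(1-\delta)n/2\}\big]}q\le e^{o(n)}\,\frac{\mathbb P(\Gamma<(1-\delta)n/2)}{\mathbb P(\Gamma\le n)}\le e^{-c_\delta n}
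$$

for some $c_\delta>0$ and all large $n$, by the exponential lower-tail bound for $\Gamma$. The sum in the second estimate therefore has expectation at most $2\cdot3^ke^{-c_\delta n}$, which tends to zero. Markov's inequality applies again.

Fix a realization that satisfies all three estimates.

*Step 4: an entropy inequality.* In each of the three problems, a coupling is $P/N$ with $P$ doubly stochastic. Up to the constant $\log N$, the objective in (1) is

$$
\Psi(P)=\frac1N\sum_{i,j}P_{ij}\big(c_{ij}+\log P_{ij}\big).
$$

For a set $E$ of index pairs, let $\vartheta=\frac1N\sum_EP_{ij}$ and $M(E)=\frac1N\sum_Ee^{-c_{ij}}$. Apply the log-sum inequality on $E$ and on $E^c$, and bound the binary entropy by $\log2$. This gives

$$
\Psi(P)\ge-\vartheta\log M(E)-(1-\vartheta)\log M(E^c)-\log2 . \tag{13}
$$

*Step 5: the cross cost.* Let $E$ be the set of off-diagonal pairs, so that $M(E^c)=e^{-k/2}$. The identity matrix has $\Psi=k/2$. For the optimal $P$, inequality (13) and the third estimate give

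$$
\frac k2\ge\frac k2+\frac{\vartheta k}2\log\frac1{3b}-\log2 .
$$

Hence $\vartheta=O(1/k)$. Every cost is $O(d\log d)$, so

$$
J(\mu,\nu)\le\frac k2+O(\vartheta\,d\log d)=O(\sqrt d\,\log d).
$$

*Step 6: the self-costs.* Consider either self-cost matrix, and put $\Lambda_+=(1+1/d)\Lambda$. Define a symmetric trial matrix with entries $e^{-c_{ij}}/\Lambda_+$ for $i\ne j$, and fill its diagonal so that the rows sum to one. The first estimate shows that this is possible, and that each row has off-diagonal mass at least $1-2/d$. The diagonal contributes a nonpositive amount to $\Psi$. The optimal $P$ therefore satisfies

$$
\Psi(P)\le-(1-2/d)\log\Lambda_+ .
$$

Now let $E=\{(i,j):D_{ij}<(1-\delta)n/2\}$, which includes the diagonal. The second estimate gives $M(E)\le2$, and the first gives $M(E^c)\le\Lambda_+$. Comparing with (13),

$$
\vartheta\le\frac2d+\frac{2\log2}{\log\Lambda_+}=O(1/k).
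$$

Each self-cost is thus at least $(1-\vartheta)(1-\delta)n/2=(1-\delta-o(1))\,d/2$.

The constant in Step 5 does not depend on $\delta$. Letting $\delta$ tend to zero sufficiently slowly with $d$ gives the required sequence $\mu_d,\nu_d$. Together with Step 1, this proves the stated limit. ∎
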